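# A Quasi-Polynomial Threshold for the Multicommodity Disconnecting Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a directed network with $q$ source-sink pairs, the minimum capacity of an arc set separating all pairs is at most $q$ times the maximum multicommodity flow. We determine how large a network must be for this bound to be tight. For $n\ge q\ge2$, let $\gamma(q,n)$ be the worst ratio on at most $n$ nodes, and let $\sigma=(\ln q)^2/\ln n$. We bound $\gamma(q,n)/q$ above and below by functions that decay exponentially in $\sigma$, and show that it tends to 1 as $\sigma\to0$. The threshold size is therefore $n=q^{\Theta(\log q)}$. The upper bound comes from a randomized polynomial-time algorithm, whose expected approximation ratio is $O(q^{1-1/(300D)})$ when $q\le n\le q^D$.

**Keywords**—Multicommodity flows, Directed multicut, Flow-cut gap, Integrality gap, Approximation algorithms

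## 1. INTRODUCTION

Let $G=(V,A)$ be a directed network with $n$ nodes, positive integer arc capacities $c_a$, and source-sink pairs $(s_1,t_1),\dots,(s_q,t_q)$. A multicommodity disconnecting set (MDS), or directed multicut, is a set of arcs meeting every path from a source to its own sink. Write $\tau$ for the minimum capacity of an MDS and $F$ for the maximum total value of a fractional multicommodity flow. Let $\gamma(q,n)$ be the supremum of $\tau/F$ over networks with at most $q$ pairs, at most $n$ nodes and $F>0$.

For a single pair, $\tau=F$ by Ford and Fulkerson (1956). Cutting the pairs one at a time therefore gives $\gamma(q,n)\le q$, and a $q$-approximation algorithm. In undirected networks the ratio is only $O(\log q)$, by Garg et al. (1996). For directed networks, Saks et al. (2004) showed that $q$ is best possible if the size is unrestricted. For fixed $q$, Chekuri and Madan (2017) and Lee (2017) proved that any smaller approximation factor is Unique Games-hard.

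The networks of Saks et al. are exponentially large. They give a ratio of $\Omega(q)$ only for $q=O(\log n/\log\log n)$. In terms of $n$ alone, Chuzhoy and Khanna (2009) proved a lower bound of $\tilde\Omega(n^{1/7})$. Upper bounds were obtained by Cheriyan et al. (2005), Gupta (2003) and Agarwal et al. (2007), and Bodwin and Samborska (2026) recently reached $n^{1/3+o(1)}$. For $q$ between $\log n$ and $n^{1/3}$, these results leave open whether the elementary bound $q$ has the right order. The question also measures the strength of the linear relaxation underlying exact methods such as the branch-and-cut algorithm of Aneja and Ke (2007).

This paper answers the question. Let $n\ge q\ge2$ and $\sigma=(\ln q)^2/\ln n$. We prove that, for an absolute constant $C$,

$$2^{-32}\,q\,e^{-126\sigma}\ \le\ \gamma(q,n)\ \le\ C\,q\,e^{-\sigma/300},
\qquad\text{and}\qquad \gamma(q,n)\ \ge\ (1-C\sigma^{1/9})\,q .$$

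In particular:

1. $\gamma(q,n)=\Theta(q)$ if and only if $\log q=O(\sqrt{\log n})$.
2. $\gamma(q,n)=(1-o(1))q$ if $\log q=o(\sqrt{\log n})$.
3. If $n$ is polynomial in $q$, the factor $q$ can be improved by a power of $q$.

Section 2 proves the upper bound by a rounding algorithm. There $n$ can be replaced by $\max\{q,F\}$, which gives a bound independent of the size of the network. Section 3 obtains both lower bounds from one family of networks.

## 2. THE INTEGER PROGRAM AND A ROUNDING ALGORITHM

Let $\Omega$ be the set of simple paths from a source to its own sink. Then $\tau$ is the optimal value of

$$\text{Minimize }\sum_{a\in A}c_ax_a\quad\text{subject to}\quad\sum_{a\in P}x_a\ge1\ \ (P\in\Omega),\qquad x_a\in\{0,1\}.\tag{1}$$

By duality, the linear relaxation of Eq. (1) has value $F$. Fix an optimal solution $x$ of the relaxation, with $0\le x_a\le1$. Repeating pairs if necessary, assume that there are exactly $q\ge2$ of them. Treat $x$ as a length function and put

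$$f_i(v)=\min\{1,\operatorname{dist}(s_i,v)\}\quad(1\le i\le q),\qquad f_0=\frac1q\sum_{i=1}^qf_i .$$

Then $f_i(s_i)=0$ and $f_i(t_i)=1$ for $i\ge1$, and

$$f_i(v)-f_i(u)\le x_a\qquad\text{for every arc }a=(u,v)\text{ and }0\le i\le q.\tag{2}$$

Put $M=\max\{q,\min\{n,F\}\}$ and $\sigma_M=(\ln q)^2/\ln M$. Let $\sigma_0$ be a sufficiently large absolute constant. The algorithm cuts a small sample of commodities at many distance levels, and then treats each commodity separately.

**Algorithm 1.**

*Step* 1. Compute $x$ and $f_0,\dots,f_q$. If $\sigma_M<\sigma_0$, set $D_0=\emptyset$ and go to *Step* 4.

*Step* 2. Let $b=\lceil q^{1/3}\rceil$. Let $I$ consist of 0 and $\lceil3b\ln M\rceil$ independent uniform samples from $\{1,\dots,q\}$. Choose $\omega$ uniformly in $[0,1)$. Write $u\preceq v$ if
$$\lfloor bf_i(v)+\omega\rfloor\le\lfloor bf_i(u)+\omega\rfloor\qquad\text{for all }i\in I.$$

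*Step* 3. Let $D_0$ consist of the arcs $a=(u,v)$ for which $x_a>b^{-2}$ or $u\not\preceq v$.

*Step* 4. For each $i\ge1$, find a minimum $(s_i,t_i)$-cut $D_i$ in $G-D_0$. Return $D_0\cup D_1\cup\dots\cup D_q$.

**Theorem 1.** Algorithm 1 runs in polynomial time and returns an MDS of expected capacity at most $Cqe^{-\sigma_M/300}F$, where $C$ is an absolute constant.

The running time and feasibility are clear. If $\sigma_M<\sigma_0$, the capacity is at most $qF$, which suffices. So assume $\sigma_M\ge\sigma_0$. Since $M\ge q$, this gives $\ln q\ge\sigma_0$ and $\ln M\le(\ln q)^2$. We may therefore use inequalities that hold for all large $q$, such as $b^2\le q$.

The analysis draws on two known ideas. One is to select a scale at which a ball grows slowly, as in the region growing of Garg et al. (1996). The other is to measure progress by the weight of a set of descendants, as in Cheriyan et al. (2005) and Gupta (2003). We use them to show that, after *Step* 3, an arc can on average be ignored by most commodities.

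**Lemma 1.** The expected capacity of $D_0$ is $O(q^{2/3}(\ln q)^2F)$.

**Proof.** The arcs with $x_a>b^{-2}$ have total capacity at most $b^2F$. By Eq. (2), a given $i\in I$ causes the removal of arc $a$ with probability at most $bx_a$. Finally, $|I|=O(b(\ln q)^2)$. ∎

The relation $\preceq$ is reflexive and transitive, and it holds along every path of $G-D_0$. Define the *mass* and the *time* of a node by

$$w(v)=\max\{x_a:a\text{ leaves }v\},\qquad T(v)=1-\lfloor bf_0(v)+\omega\rfloor/b,$$

with $w(v)=0$ if no arc leaves $v$. Since $x_a\le1\le c_a$, the total mass is at most $\min\{n,F\}\le M$. Also $0\le T\le1$, and $u\preceq v$ implies

$$T(u)\le T(v),\qquad f_0(u)-f_0(v)\le T(v)-T(u)+1/b.\tag{3}$$

Say that commodity $i$ *rises* from $u$ to $v$ if $f_i(v)\ge f_i(u)+1/b$. Call $(u,v)$ *wild* if more than $q/b$ commodities rise from $u$ to $v$. Call $u$ *spoiled* if the nodes $v\succeq u$ with $(u,v)$ wild have total mass greater than $b^{-3}$.

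**Lemma 2.** Each node is spoiled with probability at most $1/b$.

**Proof.** If $u\preceq v$, then no sampled commodity rises from $u$ to $v$. For a wild pair this has probability at most $(1-1/b)^{3b\ln M}\le M^{-3}$. The mass in the definition thus has expectation at most $M^{-2}\le b^{-4}$. Apply Markov's inequality. ∎

The following parameters are used only in the analysis:

$$N=b^{1/4},\qquad J=\Big\lceil\frac{48\ln M}{\ln q}\Big\rceil,\qquad\Gamma=b^{1/(2J)},\qquad r=\lceil\log_2\Gamma\rceil,$$

$$\lambda_j=N\Gamma^j,\qquad\varepsilon_j=\frac{\ln N}{16r\lambda_j}\qquad(0\le j\le J).$$

Thus $b^{1/4}\le\lambda_j\le b^{3/4}$. Since $J\le49\ln M/\ln q$,

$$\ln\Gamma\ge\sigma_M/294.\tag{4}$$

For $\sigma_0$ large enough we also have

$$2\le\Gamma\le\sqrt b,\quad r\le\ln b,\quad\varepsilon_j\ge\frac1b,\quad\frac4b\le\frac{\ln N}{\lambda_j},\quad2\ln M+2\ln N\le\lambda_j.\tag{5}$$

Call $u$ *light* if the nodes $v\succeq u$ with $T(v)=T(u)$ have total mass less than $b^{-2}$, and *heavy* otherwise. For heavy $u$ put

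$$Z_j(u)=\sum_{v\succeq u}w(v)e^{-\lambda_j(T(v)-T(u))}.$$

Let $\mu_{j,u}$ be the probability distribution on $\{v:v\succeq u\}$ proportional to the terms of this sum. We have

$$M\ge Z_0(u)\ge Z_1(u)\ge\dots\ge Z_J(u)\ge b^{-2}\ge1/M.$$

A scale $j\in\{0,\dots,J-1\}$ is *good* for $u$ if $Z_j(u)\le NZ_{j+1}(u)$. At most $2\ln M/\ln N\le J/2$ scales fail to be good for $u$.

Choose $r$ scales independently and uniformly, the same ones for all nodes. A heavy node is *usable* if it is not spoiled and some chosen scale is good for it. Fix one such scale $j(u)$ for each usable node $u$.

**Definition 1.** A light node is *regular* for every commodity. A usable node $u$, with $j=j(u)$, is *regular* for commodity $i$ if

$$\mu_{j+1,u}\{v:f_i(v)\ge f_i(u)-\varepsilon_j\}\ge\frac12,\tag{6}$$

$$\mu_{j,u}\{v:f_i(v)>f_i(u)+\varepsilon_j\}\le\frac1{2N^2}.\tag{7}$$

In all other cases the node is *irregular* for the commodity.

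**Lemma 3.** For each node, the expected number of commodities for which it is irregular is at most $102qr/\Gamma$.

**Proof.** A node is heavy and unusable with probability at most $1/b+2^{-r}\le2/\Gamma$.

Now let $u$ be usable and $j=j(u)$. Draw $i$ uniformly from $\{1,\dots,q\}$, and draw $v$ independently from either $\mu_{j,u}$ or $\mu_{j+1,u}$. The pair $(u,v)$ is wild with probability at most $b^{-3}/b^{-2}$. Hence in both cases

$$\Pr[i\text{ rises from }u\text{ to }v]\le2/b.\tag{8}$$

Since $\varepsilon_j\ge1/b$, Markov's inequality shows that Eq. (7) fails for at most a fraction $4N^2/b\le4/\Gamma$ of the commodities.

Next take $v$ from $\mu_{j+1,u}$. Since $j$ is good,

$$\mathbb E\,e^{(\lambda_{j+1}-\lambda_j)(T(v)-T(u))}=Z_j(u)/Z_{j+1}(u)\le N.$$

Jensen's inequality and $\Gamma\ge2$ give $\mathbb E[T(v)-T(u)]\le2\ln N/\lambda_{j+1}$. By Eq. (8), $\mathbb E(f_i(v)-f_i(u))^+\le3/b$. Using Eqs. (3) and (5), we obtain

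$$\mathbb E(f_i(u)-f_i(v))^+=\mathbb E[f_0(u)-f_0(v)]+\mathbb E(f_i(v)-f_i(u))^+\le\frac{2\ln N}{\lambda_{j+1}}+\frac4b\le\frac{3\ln N}{\lambda_{j+1}}.$$

For a commodity violating Eq. (6), the conditional expectation of $(f_i(u)-f_i(v))^+$ is at least $\varepsilon_j/2$. Such commodities form a fraction at most $6\ln N/(\lambda_{j+1}\varepsilon_j)=96r/\Gamma$. Adding the three contributions proves the lemma. ∎

For heavy $u$ define

$$W_j(u)=e^{-\lambda_jT(u)}Z_j(u)=\sum_{v\succeq u}w(v)e^{-\lambda_jT(v)}.$$

Give a usable node $u$ the *label* $(j,\lfloor\log_NW_j(u)\rfloor)$, where $j=j(u)$. Since $e^{-\lambda_j}/M\le W_j(u)\le M$, Eq. (5) shows that at most $2\lambda_j/\ln N$ labels have first entry $j$. Give a light node $u$ the label $T(u)$. There are at most $b+1$ labels of this second kind.

**Lemma 4.** Let $u\preceq u'$ be usable nodes with the same label, whose first entry is $j$. If both are regular for $i$, then $f_i(u')\le f_i(u)+2\varepsilon_j$.

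**Proof.** Suppose not. Put
$$U=\{v\succeq u':f_i(v)\ge f_i(u')-\varepsilon_j\},\qquad S=\sum_{v\in U}w(v)e^{-\lambda_jT(v)}.$$
Using $\lambda_j\le\lambda_{j+1}$, Eq. (6) at $u'$, and the fact that $j$ is good for $u'$, we get

$$S\ge\tfrac12e^{-\lambda_jT(u')}Z_{j+1}(u')\ge\frac{W_j(u')}{2N}.$$

Every $v\in U$ satisfies $v\succeq u$ and $f_i(v)>f_i(u)+\varepsilon_j$. So Eq. (7) at $u$ gives $S\le W_j(u)/(2N^2)$. Hence $W_j(u')\le W_j(u)/N$, and the labels differ, a contradiction. ∎

**Lemma 5.** On every simple $(s_i,t_i)$-path in $G-D_0$, the arcs whose tails are irregular for $i$ have total length at least $1/2$.

**Proof.** Traverse the path as follows, stopping at $t_i$. From an irregular node, advance one arc. From a regular node, jump to the last regular node of the path with the same label, and then advance one arc if there is one. Each label is used in at most one move.

A move from a usable node with scale $j$ increases $f_i$ by at most $2\varepsilon_j+b^{-2}$, by Lemma 4 and *Step* 3.

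In a move from a light node $u$, the tail $v$ of every arc traversed satisfies $v\succeq u$ and $T(v)=T(u)$, because $T$ is nondecreasing along the path. These arcs have total length less than $b^{-2}$, so the move increases $f_i$ by less than $b^{-2}$.

There are at most $r$ chosen scales, so usable nodes carry at most $2rb^{3/4}/\ln N\le8b^{3/4}$ labels. All moves from regular nodes together thus increase $f_i$ by at most

$$\sum_{j\text{ chosen}}\frac{2\lambda_j}{\ln N}\cdot2\varepsilon_j+\frac{8b^{3/4}+b+1}{b^2}\le\frac14+\frac14.$$

The total increase along the path is 1. The lemma follows from Eq. (2). ∎

**Proof of Theorem 1.** For commodity $i$, give arc $a$ length $2x_a$ if its tail is irregular for $i$, and length 0 otherwise. By Lemma 5, this is a fractional $(s_i,t_i)$-cut in $G-D_0$. By the single-commodity max-flow min-cut theorem, its cost is at least the capacity of $D_i$.

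Summing over $i$ and using Lemma 3, the expected total capacity of $D_1,\dots,D_q$ is at most $204qFr/\Gamma$. By Eq. (4),
$$r/\Gamma=O(\Gamma^{-0.98})=O(e^{-\sigma_M/300}).$$
Since $\sigma_M\le\ln q$, the bound in Lemma 1 is also $O(qe^{-\sigma_M/300}F)$. ∎

For a network with at most $n$ nodes, where $n\ge q$, we have $M\le n$ and hence $\sigma_M\ge\sigma$. This proves the upper bound of Section 1.

## 3. WORST-CASE NETWORKS

The example of Saks et al. (2004) is a $q$-dimensional grid in which each commodity joins two opposite faces. We replace its coordinate axes by $q$ well-separated directions in a torus of much smaller dimension. We also add a height coordinate, which forces the cut for each commodity to be the graph of a Lipschitz function. The task is then to show that these graphs cannot share too many arcs. Notation from the analysis in Section 2 is not carried over.

**Definition 2.** Let $\Theta\subset\mathbb Z^d$ consist of $q$ vectors, and let $P,H,L,\alpha$ be positive integers. Let $\mathbb T=(\mathbb R/2P\mathbb Z)^d$, and let $Y$ be its set of integer points. For $y\in\mathbb T$, let $p_\theta(y)\in[0,P]$ be the distance from $\langle\theta,y\rangle$ to the nearest multiple of $2P$.

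The *torus network* has a source-sink pair $(s_\theta,t_\theta)$ for each $\theta\in\Theta$, and inner nodes $(y,l)$ with $y\in Y$ and $l\in\{0,\dots,H\}$. Put $g_\theta(y,l)=l+p_\theta(y)$. Its arcs are:

1. *unit arcs* $(y,l)\to(y,l+1)$, of capacity 1;
2. arcs $u\to v$ between distinct inner nodes with $g_\theta(v)\le g_\theta(u)$ for all $\theta\in\Theta$;
3. arcs $s_\theta\to v$ when $g_\theta(v)\le\alpha$, and $v\to t_\theta$ when $g_\theta(v)\ge\alpha+L$.

Arcs of the last two kinds have capacity $q|Y|$.

The network has $(2P)^d(H+1)+2q$ nodes. Only unit arcs increase $g_\theta$, so every $(s_\theta,t_\theta)$-path contains at least $L$ of them. Giving each unit arc length $1/L$ shows that

$$F\le H|Y|/L.\tag{9}$$

Both lower bounds on $\tau$ below are less than $q|Y|$. It therefore suffices to consider an MDS $D$ consisting of unit arcs. Let $h_\theta(y)$ be the largest $l$ such that $(y,l)$ is reachable from $s_\theta$ after $D$ is removed, with $h_\theta(y)=-1$ if there is none. Define a pseudometric on $\mathbb T$ by $\rho(y,z)=\max_\theta|p_\theta(y)-p_\theta(z)|$. For $v\in\mathbb R^d$,

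$$\rho(y,y+v)\le\max_{\theta\in\Theta}|\langle\theta,v\rangle|.\tag{10}$$

**Lemma 6.** For $y,z\in Y$ we have $|h_\theta(y)-h_\theta(z)|\le\rho(y,z)$. If $0\le h_\theta(y)<H$, then $D$ contains the unit arc leaving $(y,h_\theta(y))$.

**Proof.** All quantities are integers. If $h_\theta(y)\ge h_\theta(z)+1+\rho(y,z)$, then an arc of the second kind leads from $(y,h_\theta(y))$ to $(z,h_\theta(z)+1)$. This contradicts the definition of $h_\theta(z)$. The second assertion is immediate from that definition. ∎

We first treat networks of polynomial size. The directions are lattice points on a sphere, a device of Behrend (1946). Directions in convex position were also used for directed networks by Hesse (2003) and Chuzhoy and Khanna (2009).

**Theorem 2.** For integers $8\le d\le q$, there is a network with $q$ pairs and at most $q^{14d}$ nodes in which $\tau/F\ge2^{-29}q^{1-8/d}$.

**Proof.** Let $m=\lceil256q^{4/d}\rceil$. At least $m^d/(dm^2)$ vectors of $\{1,\dots,m\}^d$ have the same squared norm $R$, where $d\le R\le dm^2$. Among them, greedily choose vectors that pairwise differ in at least $d/2$ coordinates. Each choice excludes at most $2^dm^{d/2}$ vectors, so we obtain at least
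$$\frac{m^{d/2-2}}{d\,2^d}\ge m^{d/4}4^{-d}\ge q$$
of them. Let $\Theta$ consist of $q$ such vectors. With $\kappa=d/4$,

$$0\le\langle\theta,\varphi\rangle\le R-\kappa\qquad\text{for distinct }\theta,\varphi\in\Theta.\tag{11}$$

Take the torus network with
$$\ell=64q,\qquad P=\alpha=4\ell R,\qquad L=dq,\qquad H=P+L.$$
Since $m\le257\sqrt q$ and $q\ge8$, we have $H+1\le2P\le q^{12}$. So there are at most $q^{14d}$ nodes. The arcs at the terminals force

$$P\le h_\theta(y)+p_\theta(y)<P+L.\tag{12}$$

In particular, $0\le h_\theta(y)<H$ for all $y\in Y$.

Call $y$ *$\theta$-sharp* if, for all integers $1\le a\le\ell$,

$$h_\theta(y-a\theta)-h_\theta(y)>a(R-\kappa/2)\quad\text{and}\quad h_\theta(y)-h_\theta(y+a\theta)>a(R-\kappa/2).$$

A $\theta$-sharp point $y$ is *shared with* $\varphi\ne\theta$ if it is also $\varphi$-sharp and $h_\varphi(y)=h_\theta(y)$. It is *$\theta$-private* if it is shared with no $\varphi$. By Lemma 6, distinct pairs $(\theta,y)$ with $y$ $\theta$-private give distinct arcs of $D$. We show that at least $|Y|/16$ points are $\theta$-private.

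For uniform $y\in Y$, the residue $\langle\theta,y\rangle$ is uniform on a subgroup of $\mathbb Z/8\ell R\mathbb Z$ containing $R$. So it lies in $[\ell R,2\ell R)$ with probability $1/8$. Fix such a point $y$ and write $y_i=y+i\theta$. For $-\ell\le i\le2\ell$, the value $p_\theta(y_i)$ increases by $R$ at each step. By Lemma 6 and Eqs. (10)–(12), the sequence
$$e_i=h_\theta(y_i)+p_\theta(y_i)$$
is nondecreasing on this range, and its total increase is less than $L$.

Consider the indices $0\le i<\ell$. If $y_i$ violates the second sharpness condition, then $e_{i+a}-e_i\ge a\kappa/2$ for some $1\le a\le\ell$. Take the first such index, mark the interval $[i,i+a)$, and repeat with the first violating index not yet marked. The marked intervals are disjoint, so their total length is at most $2L/\kappa=8q$. The first condition is handled symmetrically. Hence at most $16q$ indices fail to give a $\theta$-sharp point.

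For each $\varphi\ne\theta$, at most one index gives a point shared with $\varphi$. Indeed, suppose that $z$ and $z+a\theta$ are both shared with $\varphi$, where $1\le a<\ell$. Then

$$h_\varphi(z-a\varphi)-h_\varphi(z+a\theta)=[h_\varphi(z-a\varphi)-h_\varphi(z)]+[h_\theta(z)-h_\theta(z+a\theta)]>a(2R-\kappa).$$

But Eqs. (10) and (11) give $\rho(z-a\varphi,z+a\theta)\le a(2R-\kappa)$, contradicting Lemma 6.

Thus at least $\ell-17q\ge\ell/2$ indices give $\theta$-private points. Averaging over $y$ and using translation invariance, at least a fraction $1/16$ of $Y$ is $\theta$-private. Therefore $\tau\ge q|Y|/16$. By Eq. (9), $F\le257m^2|Y|$. Since $m\le257q^{4/d}$ and $16\cdot257^3<2^{29}$, the theorem follows. ∎

Given $n\ge q\ge2$, put $d=\min\{q,\lfloor\ln n/(14\ln q)\rfloor\}$. If $8\le d<q$, then $8/d\le126\ln q/\ln n$. If $d=q\ge8$, then $q^{-8/d}\ge1/8$. In both cases Theorem 2 gives $\gamma(q,n)\ge2^{-32}qe^{-126\sigma}$. If $d<8$, the right-hand side is less than 1 and the inequality is trivial.

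To reach $(1-o(1))q$, we use nearly orthogonal directions and a height that is small compared with the period.

**Theorem 3.** There is an absolute constant $C_1$ with the following property. For all integers $q\ge2$ and $k\ge13$, some network with $q$ pairs and at most $\exp(C_1k^9(\ln q)^2)$ nodes has $\tau/F\ge(1-12/k)q$.

**Proof.** Let $\beta=k^{-2}$ and $d=\lceil4\beta^{-2}\ln q\rceil$. By Hoeffding's inequality, two random vectors of $\{-1,1\}^d$ have inner product exceeding $\beta d$ in absolute value with probability at most $2q^{-2}$. Hence there is a set $\Theta\subset\{-1,1\}^d$ of $q$ vectors with

$$|\langle\theta,\varphi\rangle|\le\beta d\qquad\text{for distinct }\theta,\varphi\in\Theta.\tag{13}$$

Put $r_j=2d(2+2k^2)^j$ for $0\le j\le d$. Take the torus network with
$$H=4kr_d,\qquad P=kH,\qquad\alpha=2H,\qquad L=P-3H.$$
The logarithm of its number of nodes is $O(d^2\ln k)=O(k^9(\ln q)^2)$. By Eq. (9), $F\le|Y|/(k-3)$. It therefore suffices to prove

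$$|D|/|Y|\ge q(k-9)/k^2.\tag{14}$$

*Extension to the torus.* For $y\in\mathbb T$ set
$$h_\theta(y)=\max_{z\in Y}\,\bigl(h_\theta(z)-\rho(z,y)\bigr).$$
By Lemma 6 this agrees with the old values on $Y$, and it is 1-Lipschitz for $\rho$. It is built by finitely many maxima and minima from functions $\pm p_\varphi+\text{constant}$. So it is piecewise linear, and almost everywhere its gradient belongs to $\pm\Theta$.

Below, expectations are over a uniform point $y\in\mathbb T$. Its coordinatewise floor $\lfloor y\rfloor$ is uniform on $Y$, and $\rho(y,\lfloor y\rfloor)\le d$.

Define the clusters
$$S_\theta(y,r)=\{\psi\in\Theta:|h_\psi(y)-h_\theta(y)|\le r\}.$$
Call $\varphi$ *active* at $y$ if $d\le h_\varphi(y)\le H-1-d$. Put

$$Q_\theta(y)=\sum_{\substack{\varphi\text{ active at }y\\ \nabla h_\varphi(y)=\pm\theta}}\frac1{|S_\varphi(y,2d)|}.$$

By Lemma 6, an active $\varphi$ determines an arc of $D$ above $\lfloor y\rfloor$. Every $\psi$ that determines the same arc lies in $S_\varphi(y,2d)$. Also, each $\varphi$ contributes to $Q_\theta(y)$ for at most one $\theta$. Thus $\sum_\theta Q_\theta(y)$ is at most the number of arcs of $D$ above $\lfloor y\rfloor$, and

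$$|D|/|Y|\ge\sum_{\theta\in\Theta}\mathbb E\,Q_\theta(y).\tag{15}$$

*Choice of a scale.* Cluster sizes lie between 1 and $q$. By telescoping, some $j<d$ satisfies

$$\frac1q\sum_\theta\mathbb E\ln\frac{|S_\theta(y,r_{j+1})|}{|S_\theta(y,r_j)|}\le\frac{\ln q}d\le\frac{\beta^2}4.$$

Write $r=r_j$, $a=r/\beta$ and $r'=r_{j+1}=2r+2a$. Call $y$ *$\theta$-stable* if $|S_\theta(y,r')|\le(1+\beta)|S_\theta(y,r)|$, and let $\pi_\theta$ be the probability that $y$ is not $\theta$-stable. Markov's inequality and $\ln(1+\beta)\ge\beta/2$ give

$$\sum_\theta\pi_\theta\le\beta q.\tag{16}$$

Fix $\theta$ and put $v=\theta/d$. Along $y+sv$, every $h_\varphi$ is 1-Lipschitz in $s$. Let $\bar h$ be $h_\theta$ truncated to the interval $[2r',H-2r']$. Put
$$y'=y+av,\qquad\Delta(y)=|\bar h(y')-\bar h(y)|,$$
so that $\Delta(y)\le a$.

*The average change.* If $p_\theta(y)\le a$, then $p_\theta(\lfloor y\rfloor)\le a+d\le H$. So $s_\theta$ is joined to $(\lfloor y\rfloor,H)$, which gives $h_\theta(y)\ge H-d$ and $\bar h(y)=H-2r'$.

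If $p_\theta(y)\ge P-a$, then every node above $\lfloor y\rfloor$ is joined to $t_\theta$. This gives $h_\theta(y)\le d-1$ and $\bar h(y)=2r'$.

Along the points $y+iav$, $0\le i\le m$, the inner product with $\theta$ advances by $a$ at each step. The sequence therefore passes between the two zones above at least $ma/P-2$ times. Each step has expected absolute change $\mathbb E\Delta$. Letting $m\to\infty$ and using $4r'\le H/k$, we get

$$\frac{\mathbb E\Delta}a\ge\frac{H-4r'}P\ge\frac1k-\beta.\tag{17}$$

*Charging the change to the cut.* We claim that, for almost every $y$ such that $y$ and $y'$ are both $\theta$-stable,

$$\int_0^aQ_\theta(y+sv)\,ds\ge\Delta(y)-6\beta a.\tag{18}$$

We may assume $\Delta(y)>6\beta a$. Let $U,U'$ be the clusters $S_\theta(\cdot,r)$ at $y,y'$, and let $B,B'$ be the clusters $S_\theta(\cdot,r')$ at these points. A difference of two heights changes by at most $2a$ along the segment, so $U\cup U'\subseteq B\cap B'$. Stability gives

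$$|B|\le(1+\beta)|U|\le(1+\beta)|B'|\le(1+\beta)^2|U'|.$$

Hence $|U|\ge(1-\beta)|B|$ and $|U'|\ge(1-2\beta)|B|$, so that $|U\cap U'|\ge(1-3\beta)|B|$.

Let $\varphi\in U\cap U'$. We record three facts.

1. Since $\Delta(y)>0$, the function $h_\theta$ takes a value in $[2r',H-2r']$ on the segment. All values of $h_\varphi$ on the segment are within $r+2a\le r'$ of that value. So $\varphi$ is active throughout.
2. At every point $z$ of the segment, $S_\varphi(z,2d)\subseteq B$, because $2d+2a+r\le r'$.
3. We have $|h_\varphi(y')-h_\varphi(y)|\ge\Delta(y)-2r$. By Eq. (13), the slope of $h_\varphi$ in direction $v$ has absolute value at most $\beta$, except where $\nabla h_\varphi=\pm\theta$, where it has absolute value 1. For almost every $y$, this description holds for almost every $s$, by Fubini's theorem. So $\nabla h_\varphi(y+sv)=\pm\theta$ on a set of $s\in[0,a]$ of measure at least $\Delta(y)-2r-\beta a=\Delta(y)-3\beta a$.

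Each $\varphi\in U\cap U'$ thus contributes at least $(\Delta(y)-3\beta a)/|B|$ to the integral. The total is at least $(1-3\beta)(\Delta(y)-3\beta a)$. Since $\Delta(y)\le a$, this proves Eq. (18).

If $y$ or $y'$ is not $\theta$-stable, the integral is still at least $0\ge\Delta(y)-a$. Taking expectations and using Eq. (17), we obtain

$$\mathbb E\,Q_\theta\ge\frac{\mathbb E\Delta}a-6\beta-2\pi_\theta\ge\frac1k-7\beta-2\pi_\theta.$$

By Eqs. (15) and (16), $|D|/|Y|\ge q(1/k-9\beta)$, which is Eq. (14). ∎

Taking $k=\lfloor(C_1\sigma)^{-1/9}\rfloor$ gives $\gamma(q,n)\ge(1-24(C_1\sigma)^{1/9})q$. When $k<13$ the right-hand side is negative, so the inequality holds in that case too. This completes the proof of the bounds stated in Section 1.

The Möbius Ladder inequalities of Aneja and Ke (2007) do not remove these gaps. Each is obtained from an inequality implied by the relaxation by rounding up a right-hand side greater than 1. Doubling a fractional solution therefore satisfies all of them, and adding them reduces the ratios in Theorems 2 and 3 by a factor of at most 2.

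## 4. CONCLUSIONS

The elementary bound $\tau\le qF$ has a threshold at quasi-polynomial network size. For $n\ge q$, it is asymptotically exact when $\ln n/(\ln q)^2\to\infty$. When this quotient tends to 0, Algorithm 1 improves it by an unbounded factor. By Eq. (9), our examples have $F\le n$, so the same threshold holds with the flow value in place of the number of nodes.

The constants 126 and $1/300$ have not been optimized, and the exact rate of decay in $\sigma$ remains open. Our results do not improve the bound $n^{1/3+o(1)}$ for an unrestricted number of commodities. The lower bounds concern the linear relaxation, and we have not proved matching hardness of approximation.
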